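# LOSS VALUES ARE ALMOST AS GOOD AS GRADIENT NORMS FOR DATA SHARDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted stratified sharding assigns data to nodes by loss value, although distributed training depends on gradients. We determine how much loss values reveal about gradients when the losses are nonnegative and convex. Let $\bar h$ be the average loss, $\tau$ the trace of a curvature bound on the global objective, $L$ the per-sample smoothness constant, and $m$ the shard size. Put $Q=\min\{m,L/\tau\}$. The minimax gradient error of a shard is of order $\sqrt{\bar h\tau/m}$ times $\sqrt Q$ for rules that ignore the losses, times $\sqrt{\ln(eQ)}$ for rules that see the losses, and times $1$ for rules that see every gradient norm. Exponential loss strata attain the middle rate. The main tool is a self-bounding inequality that needs smoothness only of the average loss, and whose factor $\ln n$ for $n$ samples is sharp up to an additive constant. We extend the guarantee to cached losses and to a whole ball of parameters. Finally, $O(\log\log n)$ loss sweeps suffice to replace $L$ by $\tau\ln(eL/\tau)$ in the leading term of the Local SGD rate.

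## 1 INTRODUCTION

Periodic synchronization saves communication by letting each node train on its own shard for several steps (Stich, 2019). Its convergence depends on how far the shard gradients are from the global gradient (Khaled et al., 2020). Anonymous (2027) propose to reduce this gap by grouping samples into exponential loss strata and drawing a weighted shard from them. Losses are convenient for this purpose because they need no backward pass.

Existing theory gives little reason to expect this to work. Importance sampling guarantees use gradient norms or per-sample smoothness constants (Needell et al., 2014; Zhao & Zhang, 2015), and large losses can correlate poorly with large gradients (Katharopoulos & Fleuret, 2018). For nonnegative $L$-smooth losses, the standard link is the self-bounding inequality $\|\nabla f_i\|^2\le 2Lf_i$ (Srebro et al., 2010). It already gives a uniformly random shard of size $m$ a gradient error of $\sqrt{2L\bar h/m}$ at any parameter with average loss $\bar h$. **Under per-sample smoothness alone, no loss-based rule improves this worst-case rate** (take $\tau=L$ in Theorem 3.2).

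However, $L$ describes the single worst sample. The average of $n$ losses can be $n$ times smoother. This leads to our question: *Can loss values alone produce shards whose gradient error is governed by the curvature of the global objective?*

### 1.1 Challenges and Contributions

For quadratic losses the answer is easy. The Hessians are constant and their traces add, so the average per-sample smoothness constant $\bar L$ is at most the trace $\tau$ of the global Hessian. **General convex losses present two difficulties.** First, different samples may curve at different locations. Then $\bar L$ can be as large as $n\tau$, and applying self-bounding to each sample gives nothing. Second, samples with equal losses can have very different gradient norms, and no loss-based rule can tell them apart. Our goal is therefore the following:

*Bound how many samples can have a large gradient relative to their loss, using only the global objective, and find the exact cost of these samples.*

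A nonnegative convex loss with value $f_i$ and slope $g_i$ must bend within distance about $f_i/|g_i|$. All samples draw this bending from one curvature budget. Hence each dyadic range of the ratio $|g_i|/f_i$ contributes a bounded amount of variance. Merging all losses below the mean into one stratum leaves only logarithmically many ranges. This gives four results.

- **A global self-bounding inequality**, sharp up to an additive constant (Theorem 3.1).
- **Matching upper and lower bounds** for three kinds of sharding rule (Theorem 3.2). Random partitioning and smoothness-proportional sampling pay a factor $\sqrt Q$, where loss strata pay $\sqrt{\ln(eQ)}$.
- **A uniform heterogeneity bound** from cached losses, with no explicit dependence on the dimension (Theorem 3.4).
- **A Local SGD guarantee** in which $\tau\ln(eL/\tau)$ replaces the constants $L$ and $\bar L$ of earlier leading terms (Theorem 3.5).

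## 2 PRELIMINARIES

Let $f_1,\dots,f_n:\mathbb R^d\to[0,\infty)$ be differentiable losses. Write $\operatorname{avg}$ for the average over $i\in[n]$, and let $F=\operatorname{avg}f_i$. The letter $C$ and the symbol $\asymp$ refer to universal constants.

**Assumption 2.1** (Global curvature)**.** Each $f_i$ is convex, and there is a nonzero matrix $A\succeq0$ such that, for all $\theta$ and $u$,

$$F(\theta+u)\le F(\theta)+\langle\nabla F(\theta),u\rangle+\tfrac12u^\top Au. \tag{1}$$

This assumption is in force throughout. Put $\lambda=\|A\|$ and $\tau=\operatorname{tr}A$. Let $L_i$ be the Lipschitz constant of $\nabla f_i$, and fix $L\ge\max\{\tau,L_1,\dots,L_n\}$. Since $nF-f_i$ is convex, (1) forces $L_i\le n\lambda$. Per-sample smoothness is therefore not an extra assumption, and we may take $L\le n\tau$.

Each node $k\in[K]$ receives a weight vector $\mu^k\in\mathbb R^n_{\ge0}$ with at most $m$ nonzero entries and $\sum_i\mu_i^k=n$. Its local objective is $\tilde F^k=\operatorname{avg}\mu_i^kf_i$. Local SGD takes stochastic gradient steps on each node and averages the $K$ models every $H$ steps. We denote the reference parameter by $\theta_{\mathtt{ref}}$ and set $\bar h=F(\theta_{\mathtt{ref}})$.

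## 3 SHARDING FROM LOSS VALUES

We use the strata of Anonymous (2027), which follow Chen (2009) and Huang et al. (2021). Given scores $\ell_i\ge0$ with mean $\bar\ell$, let $N=\lceil\log_2n\rceil$ and

$$Z_0=\{i:\ell_i\le\bar\ell\},\qquad Z_j=\{i:2^{j-1}\bar\ell<\ell_i\le2^j\bar\ell\},\quad 1\le j\le N. \tag{2}$$

Write $j(i)$ for the stratum containing $i$. Unless stated otherwise, $\ell_i=f_i(\theta_{\mathtt{ref}})$.

We change the allocation so that the sampling rate doubles from one stratum to the next. Independently for each nonempty $Z_j$, a node draws

$$m_j=\min\Big\{|Z_j|,\ \Big\lceil\frac{m\,2^j|Z_j|}{6n}\Big\rceil\Big\} \tag{3}$$

samples uniformly without replacement and gives each the weight $|Z_j|/m_j$. We assume $2(N+1)\le m\le n/2$, which ensures $\sum_jm_j\le m$.

### 3.1 Local Gradient Approximation

Our first result compares gradients with losses, and $L$ does not appear in it.

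**Theorem 3.1** (Global self-bounding)**.** *At every $\theta$ with $F(\theta)>0$,*

$$\frac1n\sum_{i=1}^n\frac{\nabla f_i(\theta)\nabla f_i(\theta)^\top}{\max\{f_i(\theta),F(\theta)\}}\ \preceq\ (\ln n+6)\,A. \tag{4}$$

*For even $n$, the factor cannot be smaller than $\ln(n/2)$. If the denominator is replaced by $f_i(\theta)$, the factor must be at least $2n/3$.*

The proof derives a tail bound for the ratios of gradients to losses and integrates it across scales (Section B.1). The last statement shows the role of the merged stratum $Z_0$. With Lemma B.3, inequality (4) bounds the covariance of $\nabla\tilde F^k(\theta_{\mathtt{ref}})$ by $6\bar h(\ln n+6)A/m$.

**Minimax error.** A *rule* is a randomized map from the available information to a weight vector. It need not be unbiased or stratified. We compare three kinds.

- A *blind* rule sees only $L_1,\dots,L_n$.
- A *loss* rule sees only the values $f_i(\theta_{\mathtt{ref}})$.
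- A *norm* rule sees these values and all norms $\|\nabla f_i(\theta_{\mathtt{ref}})\|$.

For each kind, define

$$\mathcal E=\inf_{\text{rule}}\ \sup_{f_1,\dots,f_n}\ \mathbb E\,\|\nabla\tilde F^k(\theta_{\mathtt{ref}})-\nabla F(\theta_{\mathtt{ref}})\|,$$

where the supremum is over datasets with the given $A$, $L$ and $\bar h>0$.

**Theorem 3.2** (Value of loss information)**.** *Let $Q=\min\{m,L/\tau\}$ and $n\ge4dQ$. Then*

$$\mathcal E_{\mathrm{blind}}\asymp\sqrt{\frac{\bar h\tau\,Q}{m}},\qquad \mathcal E_{\mathrm{loss}}\asymp\sqrt{\frac{\bar h\tau\ln(eQ)}{m}},\qquad \mathcal E_{\mathrm{norm}}\asymp\sqrt{\frac{\bar h\tau}{m}}.$$

*The upper bounds do not need $n\ge4dQ$. In particular, allocation (3) has error at most $10\sqrt{\bar h\tau\ln(eQ)/m}$.*

For $A=\lambda I$, the condition on $n$ holds whenever $L\le n\lambda/4$. The upper bounds are proved in Section B.2. The lower bound for loss rules uses equal losses whose gradients span about $\ln Q$ scales, with each scale curving in a different region (Section B.3).

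**Comparison with random partitioning.** When $L\ge m\tau$, every blind rule has worst-case error of order $\sqrt{\bar h\tau}$, which does not decrease with the shard size. Loss strata reduce it to order $\sqrt{\bar h\tau\ln m/m}$.

*Remark* 3.3 (Non-convex losses). Suppose only that $f_i(\theta)+\frac12\theta^\top B_i\theta$ is convex, where $B_i\succeq0$. Adding $\frac12(\theta-\theta_{\mathtt{ref}})^\top B_i(\theta-\theta_{\mathtt{ref}})$ to $f_i$ preserves its value and gradient at $\theta_{\mathtt{ref}}$. The upper bounds above therefore hold with $A+\operatorname{avg}B_i$ in place of $A$, and with $L$ computed for the modified losses. Some such condition is necessary. The losses $\bar h(1\pm\sin(\theta\sqrt{L/\bar h}))$ have a constant average, yet their slopes at zero are $\pm\sqrt{L\bar h}$.

### 3.2 Data Heterogeneity and Convergence

During training, the recorded losses are stale and the parameters move. The next result allows both.

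**Theorem 3.4** (Uniform first-order heterogeneity)**.** *Let $m=n/K$. Suppose the scores are cached losses $\ell_i=f_i(\theta_{t_i})$ with $\|\theta_{t_i}-\theta_{\mathtt{ref}}\|\le R$. Then allocation (3) satisfies*

$$\mathbb E\sup_{\|\theta-\theta_{\mathtt{ref}}\|\le R}\|\nabla\tilde F^k(\theta)-\nabla F(\theta)\|^2\le\frac{C\tau K}{n}\Big[(\bar\ell+LR^2)\ln\frac{eL}{\tau}+KLR^2\Big].$$

The proof bounds the increments of the error by the global curvature and then chains over an ellipsoid (Section B.4).

For fixed $K$, this squared error decays as $n^{-1}$. Lemmas 3.1 and 3.3 of Anonymous (2027) give $n^{-1/4}$, with a prefactor $L$ and a stable-rank condition on the trajectory. Their bound holds with high probability and without convexity, while ours is in mean square.

**Convergence setting.** We now drop the restriction to a ball and ask how often the losses must be refreshed. Let $\theta^*$ minimize $F$, with $F^*=F(\theta^*)$ and $\|\theta_0-\theta^*\|\le D$.

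Training runs in stages $s=0,\dots,r$. Stage $s$ starts at $\theta_0$, takes $\lceil2^{s-r}T\rceil$ Local SGD steps, and outputs the average $\hat\theta_s$ of all its iterates. Here shards are drawn with replacement and read once. That is, at each step each node independently draws $i\sim p$ and uses the gradient of $f_i/(np_i)$.

Stage $0$ uses uniform $p$. Each later stage stratifies the losses at $\hat\theta_{s-1}$ and uses $p_i\propto2^{j(i)}$. The total cost is $r$ loss sweeps and at most $2T+r$ gradient evaluations per node.

**Theorem 3.5** (Convergence with few reconstructions)**.** *Let $\Lambda=\tau\ln(eL/\tau)$ and*

$$\mathcal R=D\sqrt{\frac{\Lambda F^*}{KT}}+\Big(\frac{\lambda H\Lambda F^*D^4}{T^2}\Big)^{1/3}+\frac{(L+\sqrt{\lambda LH})D^2}{T}.$$

*With one learning rate per stage, chosen from the problem parameters,*

$$\mathbb EF(\hat\theta_r)-F^*\le C\,(L/\Lambda)^{2^{-r-1}}\,\mathcal R.$$

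*In particular, $r=\lceil\log_2\log_2n\rceil$ sweeps give error $O(\mathcal R)$ for every $T$.*

The proof shows that the cost of staleness is controlled by the suboptimality of the reference parameter, however far away it lies (Section B.5).

*Remark* 3.6 (Comparison with importance sampling). The corresponding $T^{-1/2}$ term contains $L$ under uniform sampling (Srebro et al., 2010). It contains $\bar L=\operatorname{avg}L_i$ under smoothness-proportional sampling (Needell et al., 2014). Both constants can equal $n\tau$, whereas $\Lambda\le\tau\ln(en)$. The proof also works with $\bar L$ in place of $\Lambda$, by applying self-bounding to each sample in (10), and the sampler does not need the $L_i$. The $1/T$ term still contains $L$.

## 4 IMPLEMENTATION AND OVERHEAD

**Algorithm 1** Loss-Proportional Stratified Sharding

**Input:** Cached losses, the shard budget $m$, and a shared random seed.

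1. **Setup:** Form the strata (2) and the sample sizes (3).
2. **Index Generation:** If $Km_j\le|Z_j|$, give the nodes disjoint blocks of size $m_j$ from a random permutation of $Z_j$. Otherwise let each node draw its own uniform subset of that size.
3. **Weight Assignment:** Give each selected member of $Z_j$ the weight $|Z_j|/m_j$.

**Output:** The weight vectors $\mu^1,\dots,\mu^K$.

Step 2 is the index generation of Anonymous (2027). Our shard bounds use only the distribution of a single shard, so this coupling does not affect them.

**Overhead.** Given the losses, each node builds its shard in $O(n)$ time. A sweep in Theorem 3.5 costs $n$ forward passes and no backward pass. When repeated full gradient passes are affordable, variance reduction can be faster.

## 5 EVALUATION

Our evaluation is analytical, and we report no experiments. Table 1 compares the worst-case errors at $\theta_{\mathtt{ref}}$ in the setting of Theorem 3.2.

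Table 1: Square of the worst-case expected gradient error, in units of $\bar h\tau/m$.

| Method | Information | Error |
|---|---|---|
| Random partitioning | None | $\Theta(Q)$ |
| Best smoothness-based rule | All $L_i$ | $\Theta(Q)$ |
| Anonymous (2027), with $C_{\mathtt{Lip}}\le\bar h$ | Losses | $O(\ln(eQ)\ln n)$ |
| Algorithm 1 | Losses | $\Theta(\ln(eQ))$ |
| Best norm rule | Losses and gradient norms | $\Theta(1)$ |

The third row is proved in Section B.2. It shows that the original harmonic-mean allocation already obtains most of the gain.

## 6 CONCLUSION

For nonnegative convex losses, exponential stratification is minimax optimal among rules that see one loss value per sample. It comes within a factor of order $\sqrt{\ln(eQ)}$ of rules that see every gradient norm. These are comparisons of worst cases, so gradient norms may help more on a particular dataset. We do not know whether the term $KLR^2$ in Theorem 3.4 or the $\log\log n$ sweeps in Theorem 3.5 can be reduced.

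## A ADDITIONAL RELATED WORK

**Importance sampling.** The closest guarantees use fixed probabilities derived from per-sample constants (Needell et al., 2014; Zhao & Zhang, 2015; Gower et al., 2019). Stich et al. (2017) find minimax probabilities from given bounds on the gradient norms. El Hanchi & Stephens (2021) cache gradient norms and control their staleness through progress toward the optimum. Theorem 3.5 uses the same principle for losses.

**Loss-based selection.** Sampling by residuals has been analyzed for specific models, including logistic regression (Fithian & Hastie, 2014) and linear systems (Steinerberger, 2021). Our results need no linear-model structure. The truncated linear lower bound in Lemma B.1 is the model used by Asi & Duchi (2019) to design stable updates. We sum it over the dataset to obtain a tail bound.

## B PROOFS

When $\theta$ is fixed, we write $f_i=f_i(\theta)$, $F=F(\theta)$ and $g_i=\nabla f_i(\theta)$. Besides $\|g_i\|^2\le2Lf_i$, we use two standard consequences of co-coercivity and (1):

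$$\operatorname{avg}\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le L\langle\nabla F(\theta)-\nabla F(\theta'),\theta-\theta'\rangle\le L\|A^{1/2}(\theta-\theta')\|^2, \tag{5}$$

$$\operatorname{avg}\|\nabla f_i(\theta)-\nabla f_i(\theta^*)\|^2\le2L(F(\theta)-F^*). \tag{6}$$

### B.1 Global Self-Bounding

**Lemma B.1.** *For all $\theta$, $u$ and $t>0$,*

$$\operatorname{avg}\big(|\langle g_i,u\rangle|-tf_i\big)_+\le\frac{u^\top Au}{t},\qquad \operatorname{avg}\big(\|g_i\|-tf_i\big)_+\le\frac{\pi\tau}{2t}.$$

*Consequently, $\operatorname{avg}\|g_i\|\le\sqrt{2\pi\tau F}$.*

*Proof.* Convexity and nonnegativity give $f_i(\theta\pm u)\ge(f_i\pm\langle g_i,u\rangle)_+$. Adding the two inequalities yields

$$f_i(\theta+u)+f_i(\theta-u)-2f_i\ge(|\langle g_i,u\rangle|-f_i)_+.$$

By (1), the left side has average at most $u^\top Au$. Replacing $u$ by $u/t$ and multiplying by $t$ proves the first bound.

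Now take $u\sim\mathcal N(0,\frac\pi2I)$. Then $\mathbb E|\langle g_i,u\rangle|=\|g_i\|$ and $\mathbb E\,u^\top Au=\pi\tau/2$, so Jensen's inequality gives the second bound. It implies $\operatorname{avg}\|g_i\|\le tF+\pi\tau/(2t)$, and we optimize over $t$. □

**Lemma B.2.** *Let $x_i\ge0$, $b_i>0$, $\bar b=\operatorname{avg}b_i$ and $a>0$. Suppose $\operatorname{avg}(x_i-tb_i)_+\le a/t$ for all $t>0$. Then, for every $t_*>0$,*

$$\operatorname{avg}\frac{\min\{x_i,t_*b_i\}^2}{b_i}\le a\Big(2+\ln_+\frac{4t_*^2\bar b}{a}\Big).$$

*Proof.* Optimizing over $t$ as above gives $\operatorname{avg}x_i\le2\sqrt{a\bar b}$. Direct integration shows that

$$\frac{\min\{x,t_*b\}^2}{b}\le2\int_0^{t_*}(x-tb)_+\,dt.$$

The required average is thus at most $2\int_0^{t_*}\min\{2\sqrt{a\bar b},\,a/t\}\,dt$. Splitting the integral at $t=\frac12\sqrt{a/\bar b}$ gives the claim. □

**Proof of Theorem 3.1.** Fix $u$. Let $a=u^\top Au$, $x_i=|\langle g_i,u\rangle|$ and $b_i=\max\{f_i,F\}$, so that $\bar b\le2F$. Lemma B.1 gives $\operatorname{avg}(x_i-tb_i)_+\le a/t$. If $a=0$, letting $t\to0$ shows that every $x_i$ vanishes.

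Otherwise, keeping a single term gives $x_i\le tb_i+na/t$ for all $t$. Hence $x_i\le2\sqrt{nab_i}\le t_*b_i$ with $t_*=2\sqrt{na/F}$. Lemma B.2 now yields

$$\operatorname{avg}\frac{x_i^2}{b_i}\le a\,(2+\ln(32n))\le a\,(\ln n+6),$$

which is (4).

For sharpness, take $d=1$ and $A=1$. Given knots $0\le c_0<c_1<\cdots$, define

$$f_j(\theta)=n\int_{c_{j-1}}^{c_j}(c-\theta)_+\,dc.$$

This function is nonnegative and convex. Its second derivative is $n$ on $(c_{j-1},c_j)$ and zero outside that interval. Also $f_j(0)=n(c_j^2-c_{j-1}^2)/2$ and $|f_j'(0)|=n(c_j-c_{j-1})$.

First take $c_j=\sqrt{2j/n}$ and use the $n$ losses $f_j(\pm\theta)$ for $1\le j\le n/2$. Their curvature intervals are disjoint, so (1) holds. Every loss equals $1$ at zero, and $f_j'(0)^2\ge c_j^{-2}=n/(2j)$. The left side of (4) is therefore at least $\sum_{j\le n/2}1/j\ge\ln(n/2)$.

Next take $c_j=2^j$ and use $f_1,\dots,f_n$. Again (1) holds, and $f_j'(0)^2/f_j(0)=2n/3$ for every $j$. In both examples, every $L_i$ equals $n\tau$. □

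### B.2 Upper Bounds for Shards

As in Claim 1 of Anonymous (2027), we have $2^{j(i)}\le1+2\ell_i/\bar\ell$, and therefore

$$\operatorname{avg}2^{j(i)}\le3. \tag{7}$$

If $\bar\ell=0$, all samples lie in $Z_0$ and (7) still holds. It follows that $\sum_jm_j\le m/2+N+1\le m$. We drop the node index from $\mu^k$ and note that $\mathbb E\mu_i=1$.

**Lemma B.3.** *For any fixed vectors $v_i$, allocation (3) satisfies*

$$\mathbb E\|\operatorname{avg}(\mu_i-1)v_i\|^2\le\frac6m\operatorname{avg}2^{-j(i)}\|v_i\|^2.$$

*Proof.* The strata contribute independent centered terms, and a fully sampled stratum contributes zero. By the variance formula for sampling without replacement, any other stratum contributes at most

$$\frac1{n^2}\cdot\frac{|Z_j|}{m_j}\cdot\frac{|Z_j|-m_j}{|Z_j|-1}\sum_{i\in Z_j}\|v_i\|^2. \tag{8}$$

For such a stratum, $|Z_j|/m_j\le6n2^{-j}/m$, and the last fraction is at most $1$. □

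**Lemma B.4.** *Suppose $f_i(\theta)\le2^{j(i)}h$ for all $i$, and let $1\le q\le L/\tau$. Then $g_i=g_i'+g_i''$, where*

$$\operatorname{avg}2^{-j(i)}\|g_i'\|^2\le8h\tau\ln(eq),\qquad\operatorname{avg}\|g_i''\|\le1.2\sqrt{h\tau/q}.$$

*If $q=L/\tau$, then every $g_i''$ is zero.*

*Proof.* If $h=0$, all gradients vanish. Otherwise put $b_i=2^{j(i)}h$, $a=\pi\tau/2$ and $t_*=\sqrt{2q\tau/h}$. Let $g_i'$ be $g_i$ clipped to norm at most $t_*b_i$.

Since $b_i\ge f_i$, Lemma B.1 gives $\operatorname{avg}\|g_i''\|\le a/t_*\le1.2\sqrt{h\tau/q}$. By (7), $\bar b\le3h$, so $4t_*^2\bar b/a\le16q$. Lemma B.2 then gives

$$\operatorname{avg}\frac{\|g_i'\|^2}{b_i}\le\frac{\pi\tau}{2}\,(2+\ln(16q))\le8\tau\ln(eq).$$

Finally, $\|g_i\|\le\sqrt{2Lb_i}\le b_i\sqrt{2L/h}$, so nothing is clipped when $q=L/\tau$. □

**Proof of the upper bounds in Theorem 3.2.** For the loss rule, apply Lemma B.4 at $\theta_{\mathtt{ref}}$ with $h=\bar h$ and $q=Q$. By Lemma B.3, the vectors $g_i'$ contribute an expected error of at most $\sqrt{48\bar h\tau\ln(eQ)/m}$. The vectors $g_i''$ vanish unless $Q=m$. In that case they contribute at most $2\operatorname{avg}\|g_i''\|\le2.4\sqrt{\bar h\tau/m}$. Since $\sqrt{48}+2.4<10$, the stated bound follows.

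For the norm rule, use the scores $\ell_i=\|g_i\|$. Then $2^{-j(i)}\|g_i\|\le\bar\ell$. Lemmas B.3 and B.1 bound the mean squared error by $6\bar\ell^2/m\le12\pi\bar h\tau/m$.

For the blind rule, use a uniform shard. Its expected error is at most $(\operatorname{avg}\|g_i\|^2/m)^{1/2}\le\sqrt{2L\bar h/m}$. It is also at most $2\operatorname{avg}\|g_i\|\le2\sqrt{2\pi\tau\bar h}$. The smaller of these bounds is $O(\sqrt{\bar h\tau Q/m})$. □

**Proof of the third row of Table 1.** That allocation is $m_j=\lceil|Z_j|w_j/(|Z_j|+w_j)\rceil$, where $w_j\propto(\bar h+2^{1-j}C_{\mathtt{Lip}})^2$ and $\sum_jm_j=m$. If $0\le C_{\mathtt{Lip}}\le\bar h$, the $w_j$ differ by a factor of at most $9$. Since $m\le\sum_j(w_j+1)$, each satisfies $w_j\ge m/(18(N+1))$.

For a stratum that is not fully sampled, the product of the last two fractions in (8) is at most

$$2\Big(\frac{|Z_j|}{m_j}-1\Big)\le\frac{2|Z_j|}{w_j}.$$

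Also $|Z_j|\le2^{1-j}n$. Lemma B.3 therefore holds with $72(N+1)$ in place of $6$, and the preceding proof applies. □

### B.3 Lower Bounds for Shards

Set $\theta_{\mathtt{ref}}=0$. Each construction below has a free sign $\varepsilon_i$ for every sample, and its gradients at zero are $\varepsilon_ig_i$.

**Lemma B.5.** *Suppose a dataset is admissible for all signs and orderings, and a rule receives the same information for all of them. Let $G^2=\operatorname{avg}\|g_i\|^2$, and suppose $\max_i\|g_i\|^2\le4mG^2$. Then the worst-case expected error of the rule is at least $G/(8\sqrt m)$.*

*Proof.* Draw the signs and the ordering $\pi$ uniformly. The weights $\mu$ are independent of them, so we may condition on $\mu$. Let $S$ be a set of size $m$ containing its support. We twice use Hölder's inequality in the form

$$\mathbb E\sqrt Y\ge\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\qquad(Y\ge0).$$

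Random signs satisfy $\mathbb E\|\sum_i\varepsilon_iv_i\|^4\le3(\sum_i\|v_i\|^2)^2$. The expected error is therefore at least

$$\frac1{\sqrt3\,n}\ \mathbb E_\pi\Big(\sum_{i\in S}(\mu_i-1)^2\|g_{\pi(i)}\|^2\Big)^{1/2}.$$

This expression is convex and symmetric in $(\mu_i)_{i\in S}$. Under the constraint $\sum_i\mu_i=n$, it is smallest at $\mu_i=n/m$, where $\mu_i-1\ge n/(2m)$.

Let $Y=\sum_{i\in S}\|g_{\pi(i)}\|^2$. Then $\mathbb EY=mG^2$ and $\operatorname{Var}Y\le m\operatorname{avg}\|g_i\|^4\le4m^2G^4$. Hence $\mathbb E\sqrt Y\ge G\sqrt{m/5}$, and the expected error is at least $G/(2\sqrt{15m})$. □

**Proof of the lower bounds in Theorem 3.2.** Let $d'\in[d,2d)$ be a power of two. Keep $d$ columns of a Hadamard matrix of order $d'$, and call the rows $z_1,\dots,z_{d'}\in\{\pm1\}^d$. Work in an eigenbasis of $A$ and put $y_\nu=A^{1/2}z_\nu$. Then

$$\|y_\nu\|^2=\tau,\qquad\frac1{d'}\sum_\nu y_\nu y_\nu^\top=A.$$

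Let $\psi(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-\frac12$ for $x\ge1$. All functions below have Lipschitz gradients, so it suffices to check $\nabla^2F\preceq A$ almost everywhere.

*Loss rules.* Let $J=1+\lfloor\log_{16}Q\rfloor$, so that $J\ge\frac14\ln(eQ)$. For each $\nu$ and each $0\le j<J$, include $n_j=\lfloor n/(2d'16^j)\rfloor$ samples of the form

$$f_i(\theta)=\bar h\,\psi\Big(\frac32+\varepsilon_i\frac{4^j\langle y_\nu,\theta\rangle}{\sqrt{\bar h}}\Big).$$

This uses at most $8n/15$ samples. Let the other losses be the constant $\bar h$. Every loss then equals $\bar h$ at zero, and $L_i\le Q\tau\le L$.

A sample of type $(\nu,j)$ has Hessian $16^jy_\nu y_\nu^\top$ or zero. The first case requires

$$\frac12<\frac{4^j|\langle y_\nu,\theta\rangle|}{\sqrt{\bar h}}<\frac32.$$

For given $\theta$ and $\nu$, at most one $j$ satisfies this. Hence, for all signs,

$$\nabla^2F\preceq\frac1{2d'}\sum_\nu y_\nu y_\nu^\top=\frac A2.$$

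A sample of type $(\nu,j)$ has $\|g_i\|^2=16^j\bar h\tau$. Since $n\ge4dQ$, we have $n_j\ge n/(4d'16^j)$. Thus $G^2\ge J\bar h\tau/4$ and $\max_i\|g_i\|^2\le m\bar h\tau\le4mG^2$. Lemma B.5 gives $\mathcal E_{\mathrm{loss}}\ge\frac1{32}\sqrt{\bar h\tau\ln(eQ)/m}$.

*Blind rules.* For each $\nu$, include $\lfloor n/(2d'Q)\rfloor$ samples of the form

$$f_i(\theta)=\frac Q2\big(\beta+\varepsilon_i\langle y_\nu,\theta\rangle\big)^2.$$

They make up a fraction $\alpha\in[\frac1{4Q},\frac1{2Q}]$ of the data. Choose $\beta$ so that $\alpha Q\beta^2/2=\bar h$. These samples contribute $\alpha QA\preceq A/2$ to $\nabla^2F$.

Let $w$ be a unit top eigenvector of $A$. Let the other samples be $Q\tau\,\psi(\langle w,\theta\rangle-i)$ for distinct positive integers $i$. They vanish near zero and curve on disjoint slabs. Since $\tau\le d\lambda$, they contribute at most $(Q\tau/n)ww^\top\preceq A/4$.

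Every sample now has $L_i=Q\tau$, so the smoothness constants carry no information. Moreover, $G^2=2\bar h\tau Q$ and $\max_i\|g_i\|^2=G^2/\alpha\le4mG^2$. Lemma B.5 applies.

*Norm rules.* Let $\nu(i)$ cycle through $[d']$, and take

$$f_i(\theta)=\Big(\sqrt{\bar h}+\tfrac12\varepsilon_i\langle y_{\nu(i)},\theta\rangle\Big)^2.$$

Each direction is used at most $2n/d'$ times, so $\nabla^2F\preceq A$. Also $L_i=\tau/2$. All losses at zero equal $\bar h$, and all gradient norms equal $\sqrt{\bar h\tau}$. Lemma B.5 applies once more. □

### B.4 Uniform Heterogeneity

We use Talagrand's comparison inequality in the following form (Vershynin, 2018, Section 8.6). Let $0\in S\subset\mathbb R^d$, and let $(Y_x)_{x\in S}$ be a real process with $Y_0=0$ and $\|Y_x-Y_{x'}\|_{\psi_2}\le\kappa\|x-x'\|$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Then, for a standard Gaussian vector $\xi$,

$$\big(\mathbb E\sup_{x\in S}Y_x^2\big)^{1/2}\le C\kappa\,\mathbb E\sup_{x\in S}|\langle\xi,x\rangle|. \tag{9}$$

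**Proof of Theorem 3.4.** Let $X(\theta)=\nabla\tilde F^k(\theta)-\nabla F(\theta)$. Smoothness and self-bounding give

$$f_i(\theta_{\mathtt{ref}})\le\ell_i+R\sqrt{2L\ell_i}+\tfrac12LR^2\le2\ell_i+LR^2\le2^{j(i)}h,$$

where $h=2\bar\ell+LR^2$. Lemmas B.3 and B.4 with $q=L/\tau$ yield

$$\mathbb E\|X(\theta_{\mathtt{ref}})\|^2\le\frac{48h\tau}{m}\ln\frac{eL}{\tau}.$$

It remains to bound the increments of $X$. The weights lie in $[0,6K]$ and are negatively associated (Joag-Dev & Proschan, 1983). Thus, for nonnegative functions of distinct weights that are all increasing or all decreasing, the expected product is at most the product of the expectations.

Split any real coefficients $c_i$ by sign. Cauchy–Schwarz and Hoeffding's lemma then give

$$\mathbb E\exp\Big(\sum_ic_i(\mu_i-1)\Big)\le\exp\Big(9K^2\sum_ic_i^2\Big).$$

Apply this bound in each coordinate and sum the squared coordinates by Minkowski's inequality. For all vectors $v_i$ and all $p\ge2$, we obtain

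$$\Big(\mathbb E\Big\|\sum_i(\mu_i-1)v_i\Big\|^p\Big)^{2/p}\le CpK^2\sum_i\|v_i\|^2.$$

Take $v_i=(\nabla f_i(\theta)-\nabla f_i(\theta'))/n$. By (5), the variable $\|X(\theta)-X(\theta')\|$ has sub-Gaussian norm at most $CK\sqrt{L/n}\,\|A^{1/2}(\theta-\theta')\|$.

Now apply (9) to the process $\|X(\theta)-X(\theta_{\mathtt{ref}})\|$, indexed by $x=A^{1/2}(\theta-\theta_{\mathtt{ref}})$. The Gaussian supremum has mean $R\,\mathbb E\|A^{1/2}\xi\|\le R\sqrt\tau$. Therefore

$$\mathbb E\sup_\theta\|X(\theta)-X(\theta_{\mathtt{ref}})\|^2\le\frac{CK^2LR^2\tau}{n}.$$

Combining the two bounds proves the theorem. □

### B.5 Convergence

**Proof of Theorem 3.5.** Fix a stage and condition on the earlier ones. Let $\hat g(\theta)=\nabla f_i(\theta)/(np_i)$ with $i\sim p$, and put $\sigma^2=\mathbb E\|\hat g(\theta^*)\|^2$. By (7), $np_i\ge2^{j(i)}/3$, where we set $j(i)=0$ in stage $0$.

*Step 1: variance at the optimum.* In stage $0$, self-bounding gives $\sigma^2\le2LF^*$. In a later stage, let $\theta_{\mathtt{ref}}=\hat\theta_{s-1}$ and $\Delta=F(\theta_{\mathtt{ref}})-F^*$. Lemma B.4 with $q=L/\tau$ gives

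$$\operatorname{avg}2^{-j(i)}\|\nabla f_i(\theta_{\mathtt{ref}})\|^2\le8\Lambda(F^*+\Delta). \tag{10}$$

Compare $\nabla f_i(\theta^*)$ with $\nabla f_i(\theta_{\mathtt{ref}})$ by (6), and use $\Lambda\le L$. This yields

$$\sigma^2\le48\Lambda(F^*+\Delta)+12L\Delta\le48\Lambda F^*+60L\Delta. \tag{11}$$

Inequality (6) also gives $\mathbb E\|\hat g(\theta)\|^2\le2\sigma^2+12L(F(\theta)-F^*)$ for every $\theta$.

*Step 2: one stage.* This step follows the standard Local SGD analysis (Khaled et al., 2020; Woodworth et al., 2020). Let the stage have length $T_s$ and learning rate

$$\eta\le\eta_0:=\min\Big\{\frac1{56L},\ \frac1{10\sqrt{\lambda LH}}\Big\}.$$

Let $\bar\theta_t$ be the mean of the node iterates $\theta_t^k$, and define

$$a_t=\mathbb E\|\bar\theta_t-\theta^*\|^2,\qquad e_t=\frac1K\sum_k\mathbb EF(\theta_t^k)-F^*,\qquad V_t=\frac1K\sum_k\mathbb E\|\theta_t^k-\bar\theta_t\|^2.$$

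Convexity, Young's inequality and $\|\nabla F\|^2\le2\lambda(F-F^*)$ give

$$\langle\nabla F(\theta_t^k),\bar\theta_t-\theta^*\rangle\ge\tfrac12(F(\theta_t^k)-F^*)-\lambda\|\theta_t^k-\bar\theta_t\|^2.$$

The nodes draw independently, so their averaged stochastic gradient has second moment at most $2\lambda e_t+(2\sigma^2+12Le_t)/K$. Hence

$$a_{t+1}\le a_t-\eta(1-14L\eta)e_t+2\eta\lambda V_t+\frac{2\eta^2\sigma^2}{K}. \tag{12}$$

Next, $V_t=\frac1{2K^2}\sum_{k,l}\mathbb E\|\theta_t^k-\theta_t^l\|^2$, and the map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is nonexpansive. A local step therefore increases $V_t$ by at most $\eta^2(2\sigma^2+12Le_t)$, and synchronization resets it to zero. It follows that

$$\sum_{t<T_s}V_t\le\eta^2H\sum_{t<T_s}(2\sigma^2+12Le_t).$$

Sum (12) over $t$ and use $14L\eta+24\lambda LH\eta^2\le\frac12$. Jensen's inequality then gives

$$\mathbb EF(\hat\theta_s)-F^*\le\frac{2D^2}{\eta T_s}+\frac{4\eta\sigma^2}{K}+8\eta^2\lambda H\sigma^2.$$

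The right side is affine in $\sigma^2$. After removing the conditioning, we may replace $\sigma^2$ by any deterministic $v\ge\mathbb E\sigma^2$. Choose

$$\eta=\min\Big\{\eta_0,\ D\sqrt{\frac{K}{vT_s}},\ \Big(\frac{D^2}{\lambda HvT_s}\Big)^{1/3}\Big\}.$$

Since $T_s\ge2^{s-r}T$, we obtain

$$\mathbb EF(\hat\theta_s)-F^*\le C2^{r-s}\Big[\frac{D^2}{\eta_0T}+D\sqrt{\frac v{KT}}+\Big(\frac{\lambda HvD^4}{T^2}\Big)^{1/3}\Big]. \tag{13}$$

*Step 3: recursion over stages.* We construct deterministic numbers $x_s\ge1$ with $\mathbb EF(\hat\theta_s)-F^*\le x_s\mathcal R$. In stage $0$, take $v=2LF^*$ in (13). This allows $x_0=C_12^r\sqrt{L/\Lambda}$ for a universal $C_1\ge1$.

In a later stage, (11) allows $v=48\Lambda F^*+60Lx_{s-1}\mathcal R$. The definition of $\mathcal R$ gives $LD^2/T\le\mathcal R$ and $\lambda HLD^4/T^2\le\mathcal R^2$. The bracket in (13) is therefore at most $C\mathcal R\,(1+x_{s-1}^{1/2}+x_{s-1}^{1/3})$. After enlarging $C_1$, we may take $x_s=C_12^{r-s}\sqrt{x_{s-1}}$. Unrolling the recursion gives

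$$x_r=(L/\Lambda)^{2^{-r-1}}\prod_{j=0}^r(C_12^j)^{2^{-j}}\le4C_1^2\,(L/\Lambda)^{2^{-r-1}}.$$

Finally, $L/\Lambda\le n$. The last factor is thus at most $\sqrt2$ when $r=\lceil\log_2\log_2n\rceil$. □
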